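\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}

\title{A Branching Hopf Formula and the Curse of Dimensionality\\ for Non-convex State-dependent Hamilton-Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chow, Darbon, Osher and Yin proposed to evaluate the viscosity solution of a non-convex, state-dependent Hamilton-Jacobi equation (HJ PDE) with convex initial data by maximizing over a single bi-characteristic. We determine how long a maximization principle of this kind can remain free of the curse of dimensionality, and how many bi-characteristics it needs.

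We let the bi-characteristic split in two $n$ times, and average the conjectured Hopf functional over the branches. If the gradient of the Hamiltonian is $\Lambda$-Lipschitz, the maximum is within $6L^2\tan(\Lambda t)/n$ of the viscosity solution for all $t<\pi/(2\Lambda)$, where $L$ is the usual a priori Lipschitz bound. The estimate is \emph{independent of the dimension}, holds in the presence of shocks, and requires no convexity or pseudoconvexity of the Hamiltonian. For Hamiltonians concave in the state, including those of linear differential games, dimension-free estimates hold for all time.

The result is optimal among all maximization principles that access the Hamiltonian along bi-characteristics. Before time $\pi/(2\Lambda)$, accuracy $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ bi-characteristics in the worst dimension. At any later time, a fixed accuracy takes at least $2^d$ of them in dimension $d$, and no bounded number of alternating minimizations and maximizations removes the exponential growth in $d$.
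\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification}: 35F21, 49L25, 49N70, 65Y20, 68Q17}

\section{Introduction}\label{sec1}

The value function of a differential game solves a Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\p_t\varphi+H(x,\nabla_x\varphi,t)=0\quad\text{in }\R^d\times(0,T),\qquad \varphi(\cdot,0)=g,
\end{equation}
whose Hamiltonian usually depends on $x$ and is neither convex nor concave in $p$. Grid methods for \eqref{HJ} have a cost exponential in $d$. When $H=H(p)$ and $g$ is convex, no grid is needed, because the Hopf formula \cite{Hopf,BE,LR}
\begin{equation}\label{hopf}
\varphi(x,t)=\max_{v\in\R^d}\{\ip xv-g^*(v)-tH(v)\}
\end{equation}
gives the value at one point by a maximization in $d$ variables. Here $g^*$ is the Fenchel-Legendre transform.

Chow, Darbon, Osher and Yin \cite{CDOY} asked for such a formula when $H$ depends on the state. They solve the bi-characteristic system
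\begin{equation}\label{char}
\dot\gamma=\p_pH(\gamma,p,s),\qquad \dot p=-\p_xH(\gamma,p,s)
\end{equation}
backward from $(\gamma(t),p(t))=(x,v)$. They conjecture that, for small $t$ and under a pseudoconvexity condition on the set of maximizers, $\varphi(x,t)$ is the maximum over $v$ of
\begin{equation}\label{cdoy}
\ip xv-g^*(p(0))-\int_0^t\big\{H(\gamma,p,s)-\ip{\p_xH(\gamma,p,s)}{\gamma}\big\}\,ds.
\end{equation}
Their companion Lax-type conjecture was justified by Yegorov and Dower \cite{YD}, and the Hopf-type formula is treated by Lauri\`ere and Yang \cite{LY}. Both results concern Hamiltonians that are convex or concave in $p$. The difficulties for games are discussed in \cite{YD}. The basic one is that the viscosity solution need not be carried by bi-characteristics that reach the initial time \cite{Wei,Roos}.

In this work we drop the pseudoconvexity condition and let the bi-characteristic branch. Choose times $t\ge\tau_1\ge\dots\ge\tau_n\ge0$ and solve \eqref{char} backward from $(x,v)$. At time $\tau_j$, replace each of the $2^{j-1}$ current branches by two, according to the rule
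\begin{equation}\label{split}
(\gamma,p)\ \longrightarrow\ (\gamma,p+z)\ \text{ and }\ (\gamma,p-z),
\end{equation}
with a separate vector $z\in\R^d$ for each branch. This produces $2^n$ broken bi-characteristics $(\gamma_i,p_i)$. We set
\begin{equation}\label{Phi}
\Phi_n(x,t):=\max_{\tau,v,z}\Big\{\ip xv-\frac1{2^n}\sum_{i=1}^{2^n}\Big[g^*(p_i(0))+\int_0^t\big\{H(\gamma_i,p_i,s)-\ip{\p_xH(\gamma_i,p_i,s)}{\gamma_i}\big\}ds\Big]\Big\}.
\end{equation}
There are $2^nd+n$ variables, and only initial value problems have to be solved. The case $n=0$ is the formula of \cite{CDOY}.

Suppose that $\nabla_{x,p}H$ is $\Lambda$-Lipschitz in $(x,p)$, that $|\p_xH|\le L_1(1+|p|)$, and that $g$ is convex and $L_0$-Lipschitz. Write $L(t)=(1+L_0)e^{L_1t}-1$. Our results are the following.

\begin{enumerate}
\item \textbf{Maximization principle} (Theorem \ref{main}). In every dimension, for all $x$, all $n\ge1$ and all $t<\pi/(2\Lambda)$,
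\begin{equation}\label{rate}
0\le\varphi(x,t)-\Phi_n(x,t)\le\frac{6L(t)^2\tan(\Lambda t)}{n}.
\end{equation}
There is a version for semiconvex $g$. If $H$ is concave in $x$, an $O(1/n)$ bound holds for all $t$. For the non-smooth Hamiltonians of linear differential games, the bound is $O(1/\sqrt n)$ for all $t$.

\item \textbf{Optimality in the accuracy} (Theorem \ref{acc}). By \eqref{rate}, $e^{C/\varepsilon}$ bi-characteristics suffice for accuracy $\varepsilon$. Every maximization principle for this class, whatever its form, needs $e^{c/\varepsilon}$ of them in some dimension.

\item \textbf{Optimality in time} (Theorem \ref{hor}). For every $t>\pi/(2\Lambda)$, even with $g=0$, a maximization principle of small fixed accuracy needs $2^d$ bi-characteristics. For each $r$, formulae with $r$ nested minimizations and maximizations also need size exponential in $d$.
\end{enumerate}

As in \cite{CDOY}, the cost of a formula refers here to the size of the optimization problem and the work needed to evaluate its objective. The maximization in \eqref{Phi} is non-concave in general, as is already true of \eqref{hopf}. We make no claim about the time needed to find a global maximizer.

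Section \ref{sec2} recalls the setting and earlier work. The maximization principle is proved in section \ref{sec3}, and the two lower bounds in section \ref{sec4}.

\section{Background on Hamilton-Jacobi Equations and Differential Games}\label{sec2}

\subsection{Hamilton-Jacobi Equations}

All norms are Euclidean. We work under the following assumptions.
\begin{enumerate}
\item[(A1)] $H$ and $\nabla_{x,p}H$ are continuous on $\R^{2d}\times[0,T]$, and $\nabla_{x,p}H(\cdot,\cdot,s)$ is $\Lambda$-Lipschitz on $\R^{2d}$ for each $s$.
\item[(A2)] $g$ is $L_0$-Lipschitz, with $L_0>0$, and $|\p_xH(x,p,s)|\le L_1(1+|p|)$.
\end{enumerate}
It is classical that \eqref{HJ} then has a unique continuous viscosity solution $\varphi$ that is Lipschitz in $x$ uniformly in time, and that $\varphi(\cdot,t)$ is $L(t)$-Lipschitz.

We use the comparison principle in the following form. Let $G$ satisfy (A1) with some constant. Let $w_1$ be upper and $w_2$ lower semicontinuous on $\R^d\times[a,b)$. Suppose both are locally bounded, and $C(1+R)$-Lipschitz in $y$ on $\{|y|\le R\}$ for every $R$. If they are a viscosity subsolution and supersolution of $\p_sw+G(y,\nabla w,s)=0$, and $w_1\le w_2$ at $s=a$, then $w_1\le w_2$. Indeed, doubling the variables shows that $w_1-w_2$ is a subsolution of $\p_sw-C'(1+|y|)|\nabla w|=0$, and the cone of dependence argument applies; see \cite[Chapter III]{BCD}.

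Exact Hopf-type formulae beyond \eqref{hopf} are known under structural conditions. Rublev \cite{Rublev} treats $H(p,t)$ under a condition on the maximizers, Rockafellar and Wolenski \cite{RW} treat Hamiltonians concave in $x$ and convex in $p$, and Chen and Mourrat \cite{CM} treat a bilinear Hamiltonian with partly convex data. For general smooth $H$, Bernard \cite{Bernard} showed that semiconvexity persists for a short time, and that the variational solution is then an envelope of classical solutions. Wei \cite{Wei} proved that restarting the variational solution more and more often gives the viscosity solution in the limit. For short times, these two results contain in substance our Lemma \ref{exact}, which uses trees of unrestricted size. Unfolding $k$ restarts by Carath\'eodory's theorem gives of the order of $d^k$ branches. Our task is to remove the dependence on both $d$ and $k$.

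\subsection{Differential Games and Non-convex Hamiltonians}

Values of differential games are viscosity solutions \cite{ES}. Consider the dynamics $\dot x=f+Bb+Ca$ with running cost $r+\frac12|b|^2-\frac12|a|^2$. Here $b$ is the minimizing control, $a$ is the maximizing control, and $f,B,C,r$ depend on $(x,s)$. After reversing time, the Hamiltonian is
\[
H=-\ip fp-r+\tfrac12|B^{\top}p|^2-\tfrac12|C^{\top}p|^2.
\]
Suppose the coefficients and their first two $x$-derivatives are continuous and bounded in operator norm. Then (A1) and (A2) hold after $p$ is smoothly truncated outside $\{|p|\le L_0+1\}$. The truncation does not affect $\varphi$ as long as $L(t)\le L_0+1$.

Linear dynamics with compact control sets lead instead to
\begin{equation}\label{linear}
H(x,p,s)=\ip{A(s)x}{p}+H_0(p,s),
\end{equation}
where $H_0$ is Lipschitz in $p$, typically a difference of two support functions. For such games, randomizing the co-state is an old idea. It underlies Krasovskii's stochastic program synthesis and the method of recurrent convex hulls \cite{KK,LG}. Optimization over martingales also gives the value of certain games with incomplete information \cite{CR}.

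To make the random object small, we use Maurey's empirical method \cite{Pisier}. Applied at each stage of a multistage problem, sampling gives scenario trees whose size is independent of the dimension but exponential in the number of stages \cite{KMN,PP}. In our problem the number of stages is unbounded. The point of Lemma \ref{sample} is to double the sample only when the co-state has accumulated a fixed amount of variance. The total variance is at most $L(t)^2$, whatever the number of stages.

\section{Representation formulae by trees of bi-characteristics}\label{sec3}

\subsection{Reduction to a Hamiltonian concave in the state}

We prove the formula under one further assumption.
\begin{enumerate}
\item[(A3)] There is $\kappa\in C^1([0,T])$, $\kappa\ge0$, such that $\tilde g:=g+\frac12\kappa(0)|\cdot|^2$ is convex and
\[
G(y,q,s):=H(y,q-\kappa(s)y,s)-\tfrac12\dot\kappa(s)|y|^2\quad\text{is concave in $y$.}
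\]
\end{enumerate}
For convex $g$ and $T<\pi/(2\Lambda)$ this is automatic, with $\kappa(s)=\tan(\Lambda s)$. Indeed, by (A1) the gradient of $y\mapsto H(y,q-\kappa y,s)$ is Lipschitz with constant $\Lambda(1+\kappa^2)=\dot\kappa$.

We assume (A1)--(A3) up to the end of the proof of Theorem \ref{main}. The function $w:=\varphi+\frac12\kappa(s)|y|^2$ is a viscosity solution of
\begin{equation}\label{HJG}
\p_sw+G(y,\nabla w,s)=0,\qquad w(\cdot,0)=\tilde g,
\end{equation}
and $w\le K(1+|y|^2)$ for some $K>0$. The constants $K$ and $C$ in this section are used only qualitatively, and may depend on all the data. The substitution $q=p+\kappa\gamma$ maps bi-characteristics of $H$ to those of $G$, and
\begin{equation}\label{action}
\ip q{\dot\gamma}-G(\gamma,q,s)=\ip p{\dot\gamma}-H(\gamma,p,s)+\frac{d}{ds}\Big(\frac\kappa2|\gamma|^2\Big).
\end{equation}

An \emph{affine subsolution} is a $C^1$ subsolution of the equation in \eqref{HJG} of the form $\ell(y,s)=\ip{q(s)}y-c(s)$. Given a continuous curve $\xi$, we say that $\ell$ is \emph{guided by $\xi$} if
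\begin{equation}\label{guide}
\dot q=-\p_yG(\xi,q,s),\qquad \dot c=G(\xi,q,s)-\ip{\p_yG(\xi,q,s)}{\xi}.
\end{equation}
This system has a unique global solution for any initial value, and the solution depends continuously on that value. A guided function is an affine subsolution, since concavity gives
\[
\p_s\ell(y,s)=-G(\xi,q,s)-\ip{\p_yG(\xi,q,s)}{y-\xi}\le-G(y,q,s).
\]
If $\xi$ is $C^1$, the second equation of \eqref{guide} can be replaced by
\begin{equation}\label{along}
\frac d{ds}\,\ell(\xi(s),s)=\ip q{\dot\xi}-G(\xi,q,s).
\end{equation}

\subsection{Verification of the maximization principle for trees of arbitrary size}

\begin{Definition}
A \emph{weighted tree} on $[0,t]$ consists of times $t=s_0\ge s_1\ge\dots\ge s_{J+1}=0$ and a finite rooted tree, with root $o$ at level $0$ and all leaves at level $J$. The children $\nu'\in\ch(\nu)$ of a node $\nu$ carry weights $\lambda_{\nu'}>0$ with sum $1$. A node of level $j$ is given the interval $I_j=[s_{j+1},s_j]$. We write $\pi_\nu$ for the product of the weights from $o$ to $\nu$.

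A \emph{characteristic tree} at $x$ assigns to each node a solution $(\gamma_\nu,p_\nu)$ of \eqref{char} on its interval. We require $\gamma_o(t)=x$ and, for $\nu$ of level $j<J$,
\begin{equation}\label{junction}
\gamma_{\nu'}=\gamma_\nu\ \text{ for all }\nu'\in\ch(\nu),\qquad p_\nu=\sum_{\nu'\in\ch(\nu)}\lambda_{\nu'}p_{\nu'}\qquad\text{at time }s_{j+1}.
\end{equation}

An \emph{affine tree} assigns to each node an affine subsolution $\ell_\nu$ on its interval. We require $\ell_\nu=\sum_{\nu'\in\ch(\nu)}\lambda_{\nu'}\ell_{\nu'}$ at time $s_{j+1}$ if $\nu$ has level $j<J$, and $\ell_\nu(\cdot,0)\le\tilde g$ if $\nu$ is a leaf. Its \emph{output} is $\ell_o(\cdot,t)$.
\end{Definition}

Intervals of length zero are allowed. An interval can be subdivided, without changing anything, by inserting a level of only children. The \emph{value} of a characteristic tree is
\begin{equation}\label{value}
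V=\sum_{\nu\text{ leaf}}\pi_\nu\,\hat g(\gamma_\nu(0),p_\nu(0))+\sum_{j=0}^J\ \sum_{\nu\text{ of level }j}\pi_\nu\int_{I_j}\big\{\ip{p_\nu}{\dot\gamma_\nu}-H(\gamma_\nu,p_\nu,s)\big\}ds,
\end{equation}
where
\[
\hat g(\gamma,p):=\inf_{y}\big\{g(y)-\ip p{y-\gamma}+\tfrac12\kappa(0)|y-\gamma|^2\big\}\in[-\infty,g(\gamma)].
\]
We define $\Phi_n(x,t)$ as the supremum of $V$ over the binary trees generated by \eqref{split} with $n$ branching times and all weights $1/2$.

When $\kappa(0)=0$ this is \eqref{Phi}. In that case $\hat g(\gamma,p)=\ip p\gamma-g^*(p)$. Moreover $\frac d{ds}\ip p\gamma=\ip p{\dot\gamma}-\ip{\p_xH}\gamma$, and by \eqref{junction} the weighted mean of $\ip p\gamma$ does not jump at a branching. Integration by parts turns \eqref{value} into the objective in \eqref{Phi}.

\begin{Lemma}\label{lower}
In an affine tree, $\ell_\nu\le w$ for every node. A characteristic tree at $x$ with finite value $V$ and $p_o(t)=v$ determines an affine tree in which $\ell_\nu$ is guided by $\gamma_\nu$ and has slope $q_\nu=p_\nu+\kappa\gamma_\nu$, and $\ell_o(x,t)=V+\frac12\kappa(t)|x|^2$. Consequently
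\begin{equation}\label{cert}
\varphi(y,t)\ge V+\ip v{y-x}-\tfrac12\kappa(t)|y-x|^2\qquad\text{for all }y\in\R^d.
\end{equation}
\end{Lemma}

\begin{proof}
The first claim follows from the comparison principle, by induction from the leaves. For the second, let $V_\nu(s)$ be the value of the subtree on $[0,s]$ rooted at $\nu$, and set
\[
\ell_\nu(y,s)=V_\nu(s)+\ip{p_\nu}{y-\gamma_\nu}-\tfrac\kappa2|y-\gamma_\nu|^2+\tfrac\kappa2|y|^2.
\]
This function is affine in $y$ with slope $q_\nu$. It is guided by $\gamma_\nu$, by \eqref{action} and \eqref{along}. It averages correctly at branchings by \eqref{junction}. At the leaves it lies below $\tilde g$ by the definition of $\hat g$. The inequality $\ell_o\le w$ at time $t$ is \eqref{cert}.
\end{proof}

\begin{Lemma}\label{exact}
For $t\in[0,T]$, $w(\cdot,t)$ is the supremum of the outputs of all affine trees on $[0,t]$.
\end{Lemma}

\begin{proof}
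Let $\mathcal A_t$ be the set of outputs and $\bar w(\cdot,t)$ its supremum. Then $\bar w$ is convex in $y$, $\bar w\le w$, and $\bar w(\cdot,0)=\tilde g$. The set $\mathcal A_t$ is non-empty and stable under subtraction of positive constants. It is also convex, because two trees can be subdivided to have the same times and then joined under a new root.

Thus $f(q)=\inf\{c:\ip q\cdot-c\in\mathcal A_t\}$ is a proper convex function with $f^*=\bar w(\cdot,t)$. By the biconjugate theorem, the closure of $\mathcal A_t$ is the set of all affine minorants of $\bar w(\cdot,t)$. A tree can be prolonged by a guided function, so continuous dependence in \eqref{guide} gives the following property:
\begin{equation}\label{prop}
\text{if $\ell$ is guided on $[a,T]$ and $\ell(\cdot,a)\le\bar w(\cdot,a)$, then $\ell\le\bar w$ on $\R^d\times[a,T]$.}
\end{equation}
In particular $\bar w$ lies between a fixed affine subsolution and $K(1+|y|^2)$. Being convex, it is $C(1+R)$-Lipschitz in $y$ on $\{|y|\le R\}$. Its lower semicontinuous envelope $w_*$ has the same property. Also $w_*(\cdot,0)\ge\tilde g$, by \eqref{prop} with $a=0$.

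We show that $w_*$ is a supersolution. Let a smooth function touch $w_*$ from below at $(y_0,t_0)$, $0<t_0<T$, with gradient $q_0$ and time derivative $b_0$ there. There are $r,M>0$ such that, for $|y-y_0|\le r$ and $0<h\le r$,
\[
\bar w(y,t_0-h)\ge f_h(y):=w_*(y_0,t_0)-b_0h+\ip{q_0}{y-y_0}-M(|y-y_0|^2+h^2).
\]
The left side is convex and $f_h$ is concave. By separation, there is an affine minorant $\ell_h$ of $\bar w(\cdot,t_0-h)$ on $\R^d$ with $\ell_h\ge f_h$ on the ball. Its coefficients are bounded as $h\to0$, since $f_h\le\ell_h\le K(1+|y|^2)$ on the ball. Evolve $\ell_h$ from time $t_0-h$ with the guide $\xi\equiv y_0$, and call its slope $q_h(s)$. The evolved function is continuous and lies below $\bar w$, hence below $w_*$ at time $t_0$. By \eqref{along},
\begin{equation}\label{super}
w_*(y_0,t_0)\ge\ell_h(y_0)-\int_{t_0-h}^{t_0}G(y_0,q_h(s),s)\,ds.
\end{equation}
It follows that $\ell_h(y_0)-f_h(y_0)\le Ch$. Therefore
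\[
\ip{q_h(t_0-h)-q_0}{y-y_0}+M|y-y_0|^2\ge-Ch\qquad\text{for }|y-y_0|\le r,
\]
which forces $q_h(t_0-h)\to q_0$. Now insert $\ell_h(y_0)\ge f_h(y_0)$ in \eqref{super}, divide by $h$ and let $h\to0$. We obtain $b_0+G(y_0,q_0,t_0)\ge0$.

By comparison, $w\le w_*\le\bar w$ for $t<T$. Finally, apply \eqref{prop} to a supporting plane of $\bar w(\cdot,T-h)$ at $x$, with guide $\xi\equiv x$. This gives $\bar w(x,T)\ge w(x,T-h)-Ch$, which settles the case $t=T$.
\end{proof}

The next lemma converts an affine tree back into bi-characteristics, without adding any branch.

\begin{Lemma}\label{straight}
Fix a weighted tree and a point $x$. There is a characteristic tree at $x$, on the same weighted tree, whose value $V$ satisfies
\[
V+\tfrac12\kappa(t)|x|^2\ge\ell_o(x,t)
\]
for every affine tree on that weighted tree. It satisfies $\hat g(\gamma_\nu(0),p_\nu(0))=g(\gamma_\nu(0))$ at every leaf, and $|p_\nu(s)|\le L(s)$ at every node.
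\end{Lemma}

\begin{proof}
\emph{Step 1: short intervals.} Subdivide so that every $I_j$ has length at most $\delta$. If $\delta$ is small, then for all $y,q$ there is a unique bi-characteristic of $G$ on $I_j$ with initial co-state $q$ and final position $y$. Its initial position $Y_j(y,q)$ and final co-state $P_j(y,q)$ are Lipschitz in $(y,q)$. Let $S_j(y,q)$ be $\ip q{Y_j(y,q)}$ plus the integral of the left side of \eqref{action} along this curve. By the method of characteristics, $S_j(\cdot,q)$ is the value at time $s_j$ of the classical solution that equals $\ip q\cdot$ at time $s_{j+1}$, and
\begin{equation}\label{gen}
\p_yS_j=P_j,\qquad\p_qS_j=Y_j,\qquad|S_j(y,q)-\ip qy|\le C\delta(1+|y|^2+|q|^2).
\end{equation}
These standard facts pass from smooth Hamiltonians to those satisfying (A1) by mollification. We decrease $\delta$ so that $C\delta\le1/(8K)$.

For $\ell=\ip q\cdot-c$ write $S_j\ell=S_j(\cdot,q)-c$. The tangent plane of $S_j\ell$ at $y$ is obtained by guiding $\ell$ along the bi-characteristic above. By comparison it lies below $S_j\ell$. Hence $S_j\ell$ is convex.

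\emph{Step 2: a finite-dimensional problem.} Attach two affine functions $\ell_\nu^-,\ell_\nu^+$ to each node. Maximize $\ell_o^+(x)$ subject to the following constraints at each node $\nu$, of level $j$:
\begin{equation}\label{constr}
\ell_\nu^+\le S_j\ell_\nu^-,\qquad
\ell_\nu^-=\sum_{\nu'\in\ch(\nu)}\lambda_{\nu'}\ell_{\nu'}^+\ \text{ if }j<J,\qquad
\ell_\nu^-\le\tilde g\ \text{ if }j=J.
\end{equation}
The feasible set is closed and non-empty. By comparison, the endpoint values of any affine tree are feasible, and all feasible functions lie below $w$ at the corresponding times. So each of them, written as $\ip q\cdot-c$, satisfies
\begin{equation}\label{coerc}
c\ge|q|^2/(4K)-K.
\end{equation}
Suppose $\ell_\nu^+(x)$ is bounded below. Then \eqref{coerc} bounds the coefficients of $\ell_\nu^+$. Together with \eqref{gen} and the choice of $\delta$, it also bounds those of $\ell_\nu^-$. Each child satisfies $\ell_{\nu'}^+(x)\le K(1+|x|^2)$, so the averaging constraint bounds every $\ell_{\nu'}^+(x)$ from below. By induction from the root, maximizing sequences are bounded. We fix a maximizer.

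\emph{Step 3: optimality.} Say that $\nu$ has \emph{base point} $y_\nu$ if the following holds. After a small affine function $\eta$ is added to $\ell_\nu^+$, the functions at the strict ancestors of $\nu$ can be modified so that the constraints at those ancestors hold again, and the objective changes by $\pi_\nu\eta(y_\nu)+o(|\eta|)$. The root has base point $x$.

Let $\nu$, of level $j$, have base point $y_\nu$. Let $m$ be the tangent plane of $S_j\ell_\nu^-$ at $y_\nu$. The perturbation $\eta=\theta(m-\ell_\nu^+)$ respects the constraint at $\nu$ for $0<\theta<1$. Letting $\theta\to0$, optimality gives $m(y_\nu)\le\ell_\nu^+(y_\nu)$. Thus $\ell_\nu^+$ touches $S_j\ell_\nu^-$ at $y_\nu$, and $\ell_\nu^+=m$.

Let $q$ be the slope of $\ell_\nu^-$, and put $Y=Y_j(y_\nu,q)$. Add a small affine function $\eta'$ to $\ell_\nu^-$, and replace $\ell_\nu^+$ by the tangent plane of $S_j(\ell_\nu^-+\eta')$ at $y_\nu$. By \eqref{gen}, this changes $\ell_\nu^+$ by some $\eta$ with
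\[
|\eta|=O(|\eta'|),\qquad\eta(y_\nu)=\eta'(Y)+o(|\eta'|).
\]
So the objective can be changed by $\pi_\nu\eta'(Y)+o(|\eta'|)$. If $j<J$, this shows that every child of $\nu$ has base point $Y$. If $j=J$, take $\eta'=\theta(m'-\ell_\nu^-)$, where $m'$ supports $\tilde g$ at $Y$. Optimality then shows that $\ell_\nu^-$ touches $\tilde g$ at $Y$.

\emph{Step 4: conclusion.} Assign to $\nu$ the bi-characteristic from $(Y,q)$ to $(y_\nu,P_j(y_\nu,q))$, and return to the variable $p$. The final co-state is the slope of $\ell_\nu^+$, so \eqref{junction} follows from Step 3 and \eqref{constr}. At the inserted levels the curves simply continue. The action of $G$ along this arc is $\ell_\nu^+(y_\nu)-\ell_\nu^-(Y)$.

At a leaf, touching means that
\[
g(y)\ge g(Y)+\ip{p_\nu(0)}{y-Y}-\tfrac12\kappa(0)|y-Y|^2\qquad\text{for all }y.
\]
Hence $\hat g(Y,p_\nu(0))=g(Y)$ and $|p_\nu(0)|\le L_0$. Summing the actions with weights $\pi_\nu$ and using \eqref{action}, we get $\ell_o^+(x)=V+\frac12\kappa(t)|x|^2$. Finally, the bound $|p|\le L(s)$ is preserved by averaging, and it is preserved along arcs because $|\dot p|\le L_1(1+|p|)$.
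\end{proof}

\subsection{Reduction to a binary tree of dimension-free depth}

Let $\mu$ be a continuous function such that $\p_yG(y,\cdot,s)$ is $\mu(s)$-Lipschitz, and put $\Gamma(s)=\exp\int_0^s\mu$. Let $\omega$ be concave and non-decreasing, with
\begin{equation}\label{omega}
H(x,p+e,s)-H(x,p,s)-\ip{\p_pH(x,p,s)}e\le\omega(|e|^2).
\end{equation}
By (A1), we can always take $\mu=\Lambda\sqrt{1+\kappa^2}$ and $\omega(r)=\Lambda r/2$. Set
\[
\mathcal E_n(t):=\int_0^t\omega\Big(\frac{3L(t)^2\Gamma(s)^2}{n}\Big)ds.
\]

\begin{Lemma}\label{sample}
If a characteristic tree at $x$ has finite value $V$ and satisfies $|p_\nu(s)|\le L(s)$ at every node, then $\Phi_n(x,t)\ge V-\mathcal E_n(t)$ for all $n\ge1$.
\end{Lemma}

\begin{proof}
Let $\ell_\nu$ and $q_\nu$ be given by Lemma \ref{lower}, and write $Q=L(t)^2$.

\emph{Step 1: the total variance.} For a node $\nu'$ of level $j\ge1$ with parent $\nu$, let
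\[
\Delta_{\nu'}=p_{\nu'}(s_j)-p_\nu(s_j)=q_{\nu'}(s_j)-q_\nu(s_j).
\]
The weighted mean of these jumps over siblings is zero. Let $\nu_0,\dots,\nu_J$ be a random path from the root, chosen according to the weights. Put $a_j=\E|\Delta_{\nu_j}|^2$ and $A_j=a_1+\dots+a_j$, with $A_0=0$. Then
\[
\E|p_{\nu_j}(s_j)|^2=\E|p_{\nu_{j-1}}(s_j)|^2+a_j.
\]
Along an arc, $\frac d{ds}|p|^2\le2L\cdot L_1(1+L)=\frac d{ds}L^2$. Summing over the levels gives
\[
|p_o(t)|^2+A_J\le\E|p_{\nu_J}(0)|^2+L(t)^2-L_0^2\le Q.
\]
Hence the integers $b_j=\lfloor nA_j/Q\rfloor$ satisfy $0=b_0\le b_1\le\dots\le b_J\le n$.

\emph{Step 2: a random affine tree.} We construct generations $0,\dots,J$ of particles. Generation $j$ has $2^{b_j}$ particles, and each particle $\alpha$ in it occupies a node $\nu(\alpha)$ of level $j$. The first particle $\alpha_0$ occupies the root. A particle $\alpha$ of generation $j-1$ has $2^{b_j-b_{j-1}}$ offspring. Each of them chooses a child of $\nu(\alpha)$ according to the weights, and all these choices are independent given the earlier generations. Thus a particle of generation $j$ occupies a node with the law of $\nu_j$.

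The particles form a weighted tree, with the same times and with equal weights among siblings. We define $\hat\ell_\alpha$ on it, starting from the leaves. For $\alpha$ in generation $J$, its initial value is $\ell_{\nu(\alpha)}(\cdot,0)$. For $\alpha$ in generation $j<J$, its value at $s_{j+1}$ is the average of the functions of its offspring. On $I_j$, it is guided by the original curve $\gamma_{\nu(\alpha)}$. Every realization is an affine tree.

\emph{Step 3: the error in the slope.} Let $e_\alpha(s)$ be the slope of $\hat\ell_\alpha-\ell_{\nu(\alpha)}$. The two functions have the same guide, so $|\dot e_\alpha|\le\mu|e_\alpha|$. At the leaves $e_\alpha(0)=0$. For $\alpha$ in generation $j<J$,
\[
e_\alpha(s_{j+1})=\avg_{\beta\in\ch(\alpha)}\big(e_\beta(s_{j+1})+\Delta_{\nu(\beta)}\big).
\]
Let $D_i(\alpha)$ be the set of the $2^{b_i-b_j}$ descendants of $\alpha$ in generation $i$. Iterating, we get for $s\in I_j$
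\begin{equation}\label{unroll}
e_\alpha(s)=M_\alpha+\int_{s_{j+1}}^s\dot e_\alpha+\sum_{i>j}\avg_{\beta\in D_i(\alpha)}\int_{I_i}\dot e_\beta,
\qquad M_\alpha:=\sum_{i>j}\avg_{\beta\in D_i(\alpha)}\Delta_{\nu(\beta)}.
\end{equation}
Given the earlier generations, the jumps in generation $i$ are independent and centered. So the jumps of distinct particles are orthogonal in $L^2$. Since $b_i-b_j\ge n(A_i-A_j)/Q-1$,
\begin{equation}\label{key}
\E|M_\alpha|^2=\sum_{i>j}2^{-(b_i-b_j)}a_i\le2\sum_{i>j}\int_{A_{i-1}}^{A_i}2^{-n(a-A_j)/Q}\,da\le\frac{2Q}{n\log2}\le\frac{3Q}n.
\end{equation}
For $s$ in the interior of $I_j$, let $m(s)=(\E|e_\alpha(s)|^2)^{1/2}$. By symmetry this does not depend on the particle $\alpha$ of generation $j$. Minkowski's inequality in \eqref{unroll} gives $m(s)\le\sqrt{3Q/n}+\int_0^s\mu m$. By Gronwall's lemma,
\begin{equation}\label{slope}
m(s)^2\le3Q\,\Gamma(s)^2/n.
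\end{equation}

\emph{Step 4: the error in the value.} Let $\zeta_\alpha(s)=(\hat\ell_\alpha-\ell_{\nu(\alpha)})(\gamma_{\nu(\alpha)}(s),s)$. Omitting the index $\nu(\alpha)$, and using \eqref{along}, \eqref{char} and \eqref{omega}, we find
\[
\dot\zeta_\alpha=\ip{e_\alpha}{\dot\gamma}-H(\gamma,p+e_\alpha,s)+H(\gamma,p,s)\ge-\omega(|e_\alpha|^2).
\]
At the leaves $\zeta_\alpha(0)=0$. At a branching all the curves involved pass through one point $\gamma$, so
\[
\zeta_\alpha=\avg_{\beta\in\ch(\alpha)}\zeta_\beta+\avg_{\beta\in\ch(\alpha)}\big(\ell_{\nu(\beta)}-\ell_{\nu(\alpha)}\big)(\gamma,s_{j+1})\qquad\text{at time }s_{j+1}.
\]
The last term has expectation zero. Jensen's inequality and \eqref{slope} now give
\[
\E\,\zeta_{\alpha_0}(t)\ge-\int_0^t\omega(m(s)^2)\,ds\ge-\mathcal E_n(t).
\]
So some realization has output at least $V+\frac12\kappa(t)|x|^2-\mathcal E_n(t)$ at $x$.

By Lemma \ref{straight}, the tree of particles carries a characteristic tree of value at least $V-\mathcal E_n(t)$. In it, a node with one child is not a branching. A node with $2^k$ children of equal weight amounts to $k$ successive splittings \eqref{split} at the same time, the intermediate co-states being averages. This gives a binary tree of depth $b_J\le n$. We complete it to depth $n$ by splittings with $z=0$.
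\end{proof}

\subsection{The branching Hopf maximization principle}

\begin{Theorem}\label{main}
Assume {\rm(A1)--(A3)}. For all $x\in\R^d$, $t\in[0,T]$ and $n\ge1$,
\[
0\le\varphi(x,t)-\Phi_n(x,t)\le\mathcal E_n(t).
\]
The supremum defining $\Phi_n$ is attained with $v$ and all the vectors $z$ in the ball of radius $L(t)$. In particular, \eqref{rate} holds whenever {\rm(A1)} and {\rm(A2)} hold, $g$ is convex and $t<\pi/(2\Lambda)$.
\end{Theorem}

\begin{proof}
The first inequality is \eqref{cert} with $y=x$. By Lemmas \ref{exact} and \ref{straight}, there are characteristic trees with $|p_\nu(s)|\le L(s)$ whose values are arbitrarily close to $\varphi(x,t)$. Lemma \ref{sample} gives the second inequality.

For fixed branching times, Lemmas \ref{lower} and \ref{straight} allow us to restrict the supremum to $|v|,|z|\le L(t)$. The parameters then range over a compact set. The value \eqref{value} is upper semicontinuous in them, since $\hat g$ is an infimum of continuous functions. So the supremum is attained.

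For \eqref{rate}, work on $[0,t]$ with $\kappa=\tan(\Lambda s)$, $\mu=\Lambda\sec(\Lambda s)$ and $\omega(r)=\Lambda r/2$. Then $\Gamma(s)=\sec(\Lambda s)+\tan(\Lambda s)\le2\sec(\Lambda s)$, and
\[
\mathcal E_n(t)\le\frac{6L(t)^2}n\int_0^t\Lambda\sec^2(\Lambda s)\,ds=\frac{6L(t)^2\tan(\Lambda t)}n.\qedhere
\]
\end{proof}

\noindent\textbf{Example 1} (Non-convex initial data.) Suppose that $g+\frac12\kappa_0|\cdot|^2$ is convex. This holds, for instance, if $\nabla g$ is $\kappa_0$-Lipschitz. Take $\kappa(s)=\tan(\Lambda s+\arctan\kappa_0)$. The same computation shows that the formula built from \eqref{value} has error at most $6L(t)^2(\kappa(t)-\kappa_0)/n$, as long as $\Lambda t+\arctan\kappa_0<\pi/2$.

\medskip
\noindent\textbf{Example 2} (Hamiltonians concave in the state.) If $H$ is concave in $x$ and $g$ is convex, then (A3) holds with $\kappa=0$. Formula \eqref{Phi} is valid for all $t$, with error at most $3L(t)^2(e^{2\Lambda t}-1)/(4n)$.

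\medskip
\noindent\textbf{Example 3} (Linear differential games.) Let $g$ be convex and $L_0$-Lipschitz, and let $H$ be given by \eqref{linear}. Assume that $A$ and $H_0$ are continuous, $\|A\|\le L_1$, and $H_0$ is $\Lambda_0$-Lipschitz in $p$. No differentiability is required. The curves $\gamma_i$ drop out of \eqref{Phi}, which becomes
\[
\Phi_n(x,t)=\sup_{\tau,v,z}\Big\{\ip xv-\frac1{2^n}\sum_{i=1}^{2^n}\Big[g^*(p_i(0))+\int_0^tH_0(p_i,s)\,ds\Big]\Big\},
\]
with $\dot p_i=-A^\top p_i$ between branchings. For all $t$,
\begin{equation}\label{linrate}
0\le\varphi(x,t)-\Phi_n(x,t)\le\frac{4\Lambda_0L(t)\,t\,e^{L_1t}}{\sqrt n}.
\end{equation}
To see this, mollify $H_0$ in $p$ and apply Theorem \ref{main} with $\kappa=0$, $\mu=L_1$ and $\omega(r)=2\Lambda_0\sqrt r$. The bound does not depend on the mollification. Both $\varphi$ and $\Phi_n$ change by at most $t\eta$ when $H_0$ changes uniformly by $\eta$, so we can pass to the limit.

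\medskip
\noindent\textbf{Example 4} (One branching.) Let $d=1$, $g=|x|$ and $H=-\frac12p^2\cos s$. Applying \eqref{hopf} on $[0,\pi/2]$ and on $[\pi/2,\pi]$, after changes of time, gives $\varphi(x,\pi/2)=|x|+\frac12$ and $\varphi(0,\pi)=\frac12$. On the other hand $\Phi_0(0,\pi)=0$, since $\int_0^\pi H\,ds=0$. The choice $v=0$, $\tau_1=\pi/2$, $z=1$ gives $\Phi_1(0,\pi)=\frac12$.

\subsection{A certificate for the computed value}

Every choice of $(\tau,v,z)$, optimal or not, yields the global lower bound \eqref{cert}. An ascent method that stops at a local maximum of \eqref{Phi} therefore still returns a valid bound. If $v_n$ belongs to a global maximizer, the same inequality reads
\[
\varphi(y,t)\ge\varphi(x,t)-\mathcal E_n(t)+\ip{v_n}{y-x}-\tfrac12\kappa(t)|y-x|^2.
\]
It follows that $v_n\to\nabla_x\varphi(x,t)$ wherever this gradient exists.

For convex $g$ and $\kappa(0)=0$, Lemma \ref{straight} shows that some maximizer passes, at every leaf, the test $p(0)\in\p g(\gamma(0))$ used in \cite{CDOY}. The test alone does not identify the viscosity solution. In Example 4 it is passed by the unbranched curve $\gamma=p=0$.

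\section{Lower bounds}\label{sec4}

\subsection{The cost of a representation formula}

We normalize $\Lambda=1$ by rescaling time. Let $\mathcal H_d(T)$ be the class of Hamiltonians that satisfy (A1) with $\Lambda=1$ and $|\p_xH|\le1$. The initial function $g$ is known completely, and we wish to represent $\varphi_H(0,T)$ as $H$ ranges over $\mathcal H_d(T)$.

A \emph{query} is a point $(y,p,s)$. Its answer is the bi-characteristic through $(y,p)$ at time $s$, on the whole of $[0,T]$, together with the germ of $H$ along it. This includes pointwise evaluation of $H$ and of its derivatives. A functional $F:\mathcal H_d(T)\to[-\infty,\infty)$ \emph{uses $N$ bi-characteristics} if it is computed by a deterministic procedure that makes at most $N$ queries, chosen adaptively. All other computation is free.

\begin{Definition}
A \emph{maximization principle} of accuracy $\varepsilon$ with $N$ bi-characteristics is a family $(F_\theta)$ of such functionals, indexed by an arbitrary set, with
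\[
\big|\sup_\theta F_\theta(H)-\varphi_H(0,T)\big|\le\varepsilon\qquad\text{for all }H\in\mathcal H_d(T).
\]
Let $N(\varepsilon,d,T)$ be the least $N$ for which such a family exists for each convex $1$-Lipschitz $g$.
\end{Definition}

The functional \eqref{cdoy} uses one bi-characteristic, and the objective in \eqref{Phi} uses $2^{n+1}-1$. For the lower bounds we change $H$ away from the queried set, as is customary in oracle complexity \cite{NY}.

\subsection{Optimality in the accuracy}

\begin{Theorem}\label{acc}
Let $0<T<\pi/2$. There are $c,C,\varepsilon_0>0$, depending only on $T$, such that
\[
e^{c/\varepsilon}\le\sup_dN(\varepsilon,d,T)\le e^{C/\varepsilon}\qquad\text{for }0<\varepsilon\le\varepsilon_0.
\]
The lower bound holds already in some dimension $d\le T/\varepsilon$.
\end{Theorem}

\begin{proof}
The upper bound follows from \eqref{rate}. For the lower bound let $g(x)=d^{-1/2}\sum_i|x_i|$, so that $g^*$ is the indicator function of the cube $\mathcal Q=[-d^{-1/2},d^{-1/2}]^d$. Put $h=T/(d+2)$ and $a(s)=\sin^2(\pi s/h)$. Define
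\[
U_0=\tfrac12p_1^2,\qquad U_i=\tfrac12\big(p_{i+1}^2+\tfrac1d-p_i^2\big)\quad(1\le i<d),\qquad U_d=\tfrac12\big(\tfrac1d-p_d^2\big),
\]
and let $U_{d+1}=B(p)$ be any function with $1$-Lipschitz gradient. Set
\[
H^B(p,s)=a(s)U_i(p)\qquad\text{for }T-(i+1)h\le s\le T-ih,\quad 0\le i\le d+1.
\]
Then $H^B\in\mathcal H_d(T)$. Denote the solution by $\varphi^B$.

On each of these intervals \eqref{hopf} applies after a change of time. The conjugates $\psi_i=\varphi^B(\cdot,T-ih)^*$ therefore satisfy $\psi_{d+2}=g^*$ and $\psi_i=(\psi_{i+1}+\frac h2U_i)^{**}$. For a lower semicontinuous function with domain $\mathcal Q$, the biconjugate at $p\in\mathcal Q$ is its least expectation over finitely supported laws with mean $p$. Since $-\varphi^B(0,T)=\min\psi_0$, we obtain
\[
-\varphi^B(0,T)=\frac h2\min\sum_{i=0}^{d+1}\E\,U_i(P^i),
\]
where the minimum is over martingales $P^0,\dots,P^{d+1}$ taking finitely many values in $\mathcal Q$.

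Given such a martingale, put $P=P^{d+1}$. Let $D$ be the random vector with coordinates $D_i=P_i^i-P_i^{i-1}$, and let $\rho^2=\E|D|^2$. The martingale property gives $\E D_i^2=\E(P_i^i)^2-\E(P_i^{i-1})^2$ and $\E\ip PD=\rho^2$. In particular $\rho\le1$, and
\begin{equation}\label{mart}
-\varphi^B(0,T)=\frac h2\min\Big\{\frac{1-\rho^2}2+\E B(P)\Big\}.
\end{equation}
The martingale that starts at $0$ and, at step $i$, moves coordinate $i$ to $\pm d^{-1/2}$ by a fair coin has $\rho=1$. So $\varphi^0(0,T)=0$.

Consider a maximization principle of accuracy $\varepsilon$ with $\log(N+1)\le d/512$. Choose $\theta$ with $F_\theta(H^0)\ge-2\varepsilon$. The co-state is constant on each bi-characteristic queried in this computation. Let $Z$ consist of $0$ and those queried co-states that have norm at most $2$. Let $\mathcal C$ be the closed $\frac18$-neighbourhood of the convex hull of $Z$, and put
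\[
B(p)=c_0\,\chi(|p|)\dist(p,\mathcal C)^2.
\]
Here $\chi$ is a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The squared distance to a convex set has a $2$-Lipschitz gradient, and $0\in\mathcal C$. Hence $\nabla B$ is $1$-Lipschitz for a suitable absolute constant $c_0\in(0,1)$. The function $B$ vanishes near every queried co-state. Thus $F_\theta(H^B)=F_\theta(H^0)$, and
\begin{equation}\label{fool}
\varphi^B(0,T)\ge-3\varepsilon.
\end{equation}

We now bound \eqref{mart} from below. Given the past, $D_i$ is centered and lies in an interval of length $2d^{-1/2}$. Hoeffding's lemma, applied successively, gives $\E e^{\lambda\ip zD}\le e^{\lambda^2|z|^2/(2d)}$ for all $\lambda$ and $z$. Hence
\[
\E\max_{z\in Z}\ip zD\le\sqrt{8\log(N+1)/d}\le\tfrac18.
\]
Also $\ip PD\le\max_{z\in Z}\ip zD+\frac18|D|+\dist(P,\mathcal C)|D|$. Taking expectations and using $\rho\le1$,
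\[
\rho^2\le\tfrac14+\big(\E\dist(P,\mathcal C)^2\big)^{1/2}.
\]
So either $\rho^2\le\frac12$ or $\E B(P)\ge c_0/16$. In both cases the expression in braces in \eqref{mart} is at least $c_0/16$, and $\varphi^B(0,T)\le-c_0h/32$.

Take the largest $d$ with $c_0T/(32(d+2))>3\varepsilon$. Then \eqref{fool} is contradicted. In this dimension we must therefore have $N+1>e^{d/512}$, which proves the theorem.
\end{proof}

\noindent\textbf{Remark 1}: Smoothness in time does not restore a polynomial bound. If $a$ is replaced by $h^ma$, the first $m$ time derivatives of $H^B$ and $\nabla_pH^B$ are bounded on bounded sets, uniformly in $d$. The same proof then gives $N\ge\exp(c\,\varepsilon^{-1/(m+1)})$.

\subsection{Optimality in time}

For bits $b=(b_{j_1\dots j_k})$ with $1\le j_i\le M$, let
\[
\mathrm{AO}_{k,M}(b)=\opt_{j_k}\cdots\max_{j_2}\min_{j_1}b_{j_1\dots j_k},
\]
where minima and maxima alternate. Immediately after time $\pi/2$, the equation can evaluate this function with $M$ exponential in $d$.

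\begin{Lemma}\label{simulate}
Let $T>\pi/2$, $k\ge1$ and $g=0$. There is $\eta=\eta(k,T)>0$ with the following property. For $d\ge k$ and $M=2^{\lfloor d/k\rfloor}$, there are Hamiltonians $H_b\in\mathcal H_d(T)$ such that
\[
\varphi_{H_b}(0,T)=\eta\,\mathrm{AO}_{k,M}(b),
\]
and every query to $H_b$ can be answered by reading one bit of $b$.
\end{Lemma}

\begin{proof}
Let $m=\lfloor d/k\rfloor$ and write $x=(x_1,\dots,x_k)$ with $x_i\in\R^m$. Any remaining coordinates are unused. Put $\sigma_i=(-1)^{i-1}$ and
\[
h=\frac{T-\pi/2}{k+1},\qquad K=\frac2h,\qquad\vartheta=\arctan K,\qquad R=k^{-1/2},\qquad\rho=R\cos\vartheta.
\]
Let $U(y)=\frac12|y|^2$ for $|y|\le R$, and $U(y)=R|y|-\frac12R^2$ otherwise.

By a volume comparison, the ball $\{|y|\le\rho\}$ of $\R^m$ contains $M=2^m$ points $c_1,\dots,c_M$ at mutual distance at least $\rho/2$. Let $\beta_j(y)=\beta(|y-c_j|/\rho)$, where $\beta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[\frac15,\infty)$. Define
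\[
f_b(x)=\sum_{j_1,\dots,j_k}b_{j_1\dots j_k}\prod_{i=1}^k\beta_{j_i}(x_i)+\sum_{i=1}^k\sigma_i\Big(1-\sum_j\beta_j(x_i)\Big).
\]
The $\beta_j$ have disjoint supports. So the gradient of $f_b$ and the operator norm of its Hessian are bounded in terms of $k$ and $\rho$ only.

Divide $[0,T]$ into $[0,\pi/2]$ followed by $k+1$ intervals of length $h$. Let $a:[0,T]\to[0,1]$ be continuous and vanish exactly at the endpoints of these intervals. We choose it with integral $\vartheta$ over the first interval and $h/2=1/K$ over each of the others. On the successive intervals, let $H_b$ be $a(s)$ times
\[
\sum_{i=1}^k\sigma_i\big(\tfrac12|p_i|^2+U(x_i)\big),\qquad-K\eta f_b(x),\qquad\tfrac12\sigma_1|p_1|^2,\qquad\dots,\qquad\tfrac12\sigma_k|p_k|^2.
\]
If $\eta$ is small, depending only on $k$ and $T$, then $H_b\in\mathcal H_d(T)$.

On the first interval the variables separate, and $\varphi(x,\pi/2)=-\sum_i\sigma_iW(x_i)$ with
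\[
W(y)=\sup_{\xi(\vartheta)=y}\int_0^\vartheta\big\{U(\xi)-\tfrac12|\dot\xi|^2\big\}ds.
\]
We have $U\le\frac12|\cdot|^2$ and
\[
\int_0^\vartheta(|\xi|^2-|\dot\xi|^2)\,ds=K|\xi(\vartheta)|^2-\int_0^\vartheta|\dot\xi+\xi\tan s|^2ds.
\]
Hence $\Pi(y):=\frac K2|y|^2-W(y)\ge0$. The path $\xi(s)=y\cos s/\cos\vartheta$ shows that $\Pi(y)=0$ for $|y|\le\rho$.

The second interval adds $\eta f_b$ to the solution. Each later interval applies the Hopf-Lax formula to one block of variables. Thus
\begin{equation}\label{game}
\varphi_{H_b}(0,T)=\opt_{y_k}\cdots\sup_{y_2}\inf_{y_1}\Psi(y),\qquad\Psi(y)=\eta f_b(y)+\sum_i\sigma_i\Pi(y_i),
\end{equation}
where $y_i$ minimizes if $\sigma_i=1$ and maximizes if $\sigma_i=-1$.

Given $y_i$, let $j$ be the index with $\beta_j(y_i)>0$, or $j=1$ if there is none. Let $y'$ be obtained from $y$ by replacing $y_i$ by $c_j$. Then
\[
\Psi(y)-\Psi(y')=\eta\,(1-\beta_j(y_i))(\sigma_i-\alpha)+\sigma_i\Pi(y_i),
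\]
where $\alpha\in[0,1]$ is the coefficient of $\beta_j(y_i)$ in the first sum defining $f_b$. This difference is non-negative if $\sigma_i=1$ and non-positive if $\sigma_i=-1$, whatever the other variables are. So we may restrict the variables in \eqref{game}, one at a time, to $\{c_1,\dots,c_M\}$ without changing the value. Since $\Psi(c_{j_1},\dots,c_{j_k})=\eta\,b_{j_1\dots j_k}$, the value is $\eta\,\mathrm{AO}_{k,M}(b)$.

Finally, $H_b$ depends on $b$ only in the second interval. There $\p_pH_b=0$, so a queried bi-characteristic stays at one position throughout that interval. This position is determined by the query, independently of $b$. The germ of $f_b$ there involves at most one bit, and that bit determines the whole answer.
\end{proof}

We shall use H\aa stad's depth hierarchy theorem \cite{Hastad} in the following form. For each $k\ge3$ there is $\delta_k>0$ such that, for all large $M$, every circuit of depth $k-1$ computing $\mathrm{AO}_{k,M}$ has at least $\exp(M^{\delta_k})$ gates. The circuits have AND and OR gates of unbounded fan-in, and their inputs are the bits and their negations. (The theorem is proved there for an alternating formula of depth $k$ which, up to duality, is a restriction of $\mathrm{AO}_{k,M}$.) The passage from nested quantifiers to circuits is due to Furst, Saxe and Sipser \cite{FSS}.

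\begin{Theorem}\label{hor}
Let $T>\pi/2$ and $g=0$.
\begin{enumerate}
\item[(a)] There is $\varepsilon_0=\varepsilon_0(T)>0$ such that, in every dimension $d$, every maximization principle of accuracy $\varepsilon_0$ needs at least $2^d$ bi-characteristics.
\item[(b)] For each $r\ge1$ there are $\varepsilon_r,c_r,d_r>0$, depending only on $r$ and $T$, with the following property. Suppose that $d\ge d_r$ and
\[
\Big|\opt_{\theta_1\in[0,1]^N}\cdots\opt_{\theta_r\in[0,1]^N}F_\theta(H)-\varphi_H(0,T)\Big|\le\varepsilon_r\qquad\text{for all }H\in\mathcal H_d(T),
\]
where each $\opt$ is a minimum or a maximum. Suppose that each $F_\theta$ uses $N$ bi-characteristics, and that $\theta\mapsto F_\theta(H)$ is $2^N$-Lipschitz in the maximum norm. Then $N\ge e^{c_rd}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Apply Lemma \ref{simulate} with $k=1$, and let $\varepsilon_0=\eta/4$. If all $2^d$ bits equal $1$, then $\varphi_{H_b}(0,T)=\eta$, so $F_\theta(H_b)>\eta/2$ for some $\theta$. If this computation makes fewer than $2^d$ queries, some bit is not read. Setting that bit to $0$ leaves $F_\theta$ unchanged and makes $\varphi_{H_b}(0,T)=0$. This contradicts the accuracy.

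(b) Apply Lemma \ref{simulate} with $k=r+3$, and let $\varepsilon_r=\eta/4$. Restrict each $\theta_i$ to a uniform grid with $\lceil10\cdot2^N/\eta\rceil$ subdivisions in each coordinate. The nested optimum changes by at most $\eta/10$. Hence it exceeds $\eta/2$ exactly when $\mathrm{AO}_{k,M}(b)=1$.

For fixed $\theta$, the condition $F_\theta(H_b)>\eta/2$ is decided by reading at most $N$ bits adaptively. It is therefore an OR of at most $2^N$ ANDs of bits and their negations. Each maximum over the grid becomes an OR gate, and each minimum an AND gate. We obtain a circuit for $\mathrm{AO}_{k,M}$ of depth at most $r+2=k-1$, with at most $e^{CN^2}$ gates, where $C=C(r,T)$. H\aa stad's theorem gives $CN^2\ge M^{\delta_k}=2^{\delta_k\lfloor d/k\rfloor}$ for large $d$, and the claim follows.
\end{proof}

\noindent\textbf{Remark 2}: The Hamiltonians in part (a) are convex in $p$. A Hopf-type maximization principle thus needs a restriction on the time, or a structural condition such as (A3), even for optimal control problems. Discretizing a game in time gives min-max formulae whose number of alternations grows as the accuracy improves \cite{Souganidis}. Part (b) shows that after time $\pi/(2\Lambda)$, formulae of subexponential size cannot avoid this growth. Before that time, by Theorem \ref{main}, one maximization suffices at every accuracy.

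\end{document}
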